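# How Large Must the Actor Be? Tight Size Bounds for Offline Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a policy class must be to support offline reinforcement learning (RL) with a general critic class $\mathcal F$. Pessimistic actor-critic methods such as PSPI (Xie et al., 2021) store every past critic inside the policy, and Li et al. (2026) replace this implicit actor with a standalone one. We ask whether the standalone actor can be smaller, and determine its worst-case description length up to absolute constants.

Let $H$ be the effective horizon, $A$ the number of actions, and $\varepsilon$ the relative accuracy. With exact critics, length $\log|\mathcal F|$ suffices. A pessimistic critic with small *absolute* Bellman error requires $\Theta\big((H/\varepsilon)\log A\log|\mathcal F|\big)$, and one with only small *average* Bellman error requires $\Theta\big((H/\varepsilon)^2\log A\log|\mathcal F|\big)$. The first lower bound applies to every learning algorithm, even with unlimited expert data. Both persist when the actor class contains the comparator, unless the critic is called $|\mathcal F|^{\Omega(1)}$ times. To match the first bound, we give an update that improves the convergence rate of pessimistic actor-critic from $O(1/\sqrt K)$ to $O(1/K)$.

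## 1 Introduction

Offline RL with general function approximation is often solved by alternating between a pessimistic critic and a no-regret actor (Xie et al., 2021; Cheng et al., 2022). In Pessimistic Soft Policy Iteration (PSPI), the actor after $k$ rounds is

$$\pi_{k+1}(a\mid s)\propto\exp\Big(\eta\sum_{i\le k}f_i(s,a)\Big),\qquad f_1,\dots,f_k\in\mathcal F. \tag{1}$$

Unless sums of critics have a compact representation, this policy is $k$ times as large as a critic, and it keeps growing as the target accuracy improves.

Li et al. (2026) move to a *standalone* actor class $\Pi$, chosen separately from $\mathcal F$. They abstract the critic as an oracle, identify *contextual coupling* as an obstacle, and prove guarantees with a bias term for actor-critic incompatibility. Their analysis takes $\Pi$ as given. We consider the designer who may choose any $\Pi$ and any update rule: *how small can the actor be?*

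One might expect the size of a single critic to be enough. If $\mathcal F$ contains $Q^\star$, the greedy policies of $\mathcal F$ already include an optimal policy, and policy iteration with exact critics finds it. We show that this fails under pessimism. The necessary size depends on how the critic controls its Bellman error under the comparator:

| Critic guarantee | Worst-case actor size | Attained by |
|---|---|---|
| Exact, $f=Q^\pi$ | at most $\log\lvert\mathcal F\rvert$ | policy iteration |
| Absolute Bellman error | $\Theta\big(\frac H\varepsilon\log A\cdot\log\lvert\mathcal F\rvert\big)$ | Algorithm 1 |
| Average Bellman error | $\Theta\big(\frac{H^2}{\varepsilon^2}\log A\cdot\log\lvert\mathcal F\rvert\big)$ | PSPI |

We make three contributions.

- **A lower bound for all learners.** In Section 4.1, we show that every actor class below the size in the second row can be $\varepsilon$-suboptimal. This holds with unlimited data from an optimal policy, unlimited computation, and an essentially Bellman-complete critic class.

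- **Hardness with the comparator in the class.** In Section 4.2, we use contextual coupling to hide an optimal comparator inside $\Pi$. This gives the lower bounds in the last two rows for all actors that make at most $|\mathcal F|^{c}$ critic calls. In particular, under the oracle assumption of Li et al. (2026), no standalone actor improves on the worst-case size of Eq. (1) by more than a constant factor.

- **An update of optimal size.** In Section 5, we give a model-free update with $O(1/K)$ average regret for critics with small absolute Bellman error. These include the Bellman-residual critic already used by PSPI.

## 2 Preliminary

**Markov Decision Processes.** We consider finite discounted MDPs $(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ with $\mathcal A=[A]$, $A\ge2$, and rewards in $[0,1]$. Let $H=1/(1-\gamma)$, so that values lie in $[0,V_{\max}]$ with $V_{\max}=H$. Policies are stationary and may be stochastic. A policy $\pi$ has return $J(\pi)$, action-value function $Q^\pi$, and normalized discounted occupancy $d^\pi$. We write

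$$f(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a),\qquad J_f(\pi)=\mathbb E_{s\sim d_0}f(s,\pi),$$

$$(\mathcal T^\pi f)(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}f(s',\pi).$$

**Offline RL.** The data distribution is $d^D$, the comparator is $\pi_{\rm cp}$, and $\mu=d^{\pi_{\rm cp}}$. The critic class $\mathcal F\subset[0,V_{\max}]^{\mathcal S\times\mathcal A}$ is finite, with $|\mathcal F|\ge2$. The goal is to output a possibly random $\hat\pi$ with $\mathbb E[J(\pi_{\rm cp})-J(\hat\pi)]\le\varepsilon V_{\max}$. Random outputs include trajectory-level mixtures.

**Definition 1 (Pessimistic Oracles).** *A pessimistic oracle maps each policy $\pi$ to some $f\in\mathcal F$ with $J_f(\pi)\le J(\pi)$. It is an* average *oracle with error $\epsilon_b$ if always $\mathbb E_\mu[\mathcal T^\pi f-f]\le\epsilon_b$, and an* absolute *oracle with error $\epsilon_b$ if always $\mathbb E_\mu|\mathcal T^\pi f-f|\le\epsilon_b$.*

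The average oracle is Assumption 2 of Li et al. (2026) with zero pessimism tolerance. They realize it in two ways. Minimax $Q$-learning (Uehara et al., 2020) controls weighted averages of the Bellman error. Bellman residual minimization controls its second moment, and is therefore also an absolute oracle.

We call $\mathcal F$ **$\zeta$-complete** if two conditions hold for every $\pi$:

1. Some $f\in\mathcal F$ satisfies $Q^\pi-\zeta\le f\le Q^\pi$.
2. For each $f\in\mathcal F$, the function $\mathcal T^\pi f$ is within sup-norm distance $\zeta$ of $\mathcal F$.

The function in condition 1 is pessimistic and has Bellman error at most $\zeta$ everywhere. With unlimited data, one can thus minimize $J_f(\pi)$ subject to $|\mathcal T^\pi f-f|\le\zeta$ on the support of $d^D$. This is an absolute oracle with error $\zeta$ for every covered comparator.

**Actors.** The actor class $\Pi$ is fixed before the data are seen, and may depend on $\mathcal F$, $\gamma$ and $\varepsilon$. An *actor over $\Pi$ with $K$ calls* is any randomized algorithm that adaptively queries the oracle at $K$ members of $\Pi$ and outputs a member of $\Pi$. Its computation and memory are unrestricted.

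**Definition 2 (Actor Size).** *Let $N$ be the smallest cardinality of a set of policies such that each $\pi\in\Pi$ is within total variation $\varepsilon/H$ of one of them at all states. We define $\mathrm{size}(\Pi)=\log N$.*

Thus $\mathrm{size}(\Pi)\le\log|\Pi|$, and the definition also covers continuous parameterizations.

**Math notation.** Logarithms are natural. We write $D_{\rm KL}(\pi_{\rm cp}\|\pi)$ for the state-wise KL divergence averaged over $s\sim\mu$. The symbol $c\in(0,1)$ denotes a sufficiently small absolute constant.

## 3 The Size of Critic-Induced Actors

We first record what existing algorithms achieve. The following identity is a form of the performance difference lemma.

**Lemma 1 (Suboptimality Decomposition).** *For all $f$ and $\pi$,*

$$J(\pi_{\rm cp})-J_f(\pi)=H\,\mathbb E_\mu[f(s,a)-f(s,\pi)]+H\,\mathbb E_\mu[\mathcal T^\pi f-f].$$

Let $f_k$ be the answer to the query $\pi_k$, and let $\mathrm{Reg}_K=\sum_{k\le K}\mathbb E_\mu[f_k(s,a)-f_k(s,\pi_k)]$. For either oracle, a uniformly random iterate $\hat\pi$ satisfies

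$$\mathbb E[J(\pi_{\rm cp})-J(\hat\pi)]\le H\Big(\frac{\mathrm{Reg}_K}K+\epsilon_b\Big). \tag{2}$$

Call an actor *critic-induced* if each $\pi_k$ is a fixed function of $f_1,\dots,f_{k-1}$ and the output is an iterate. Such an actor ranges over at most $\sum_{k<K}|\mathcal F|^k\le|\mathcal F|^K$ policies, so its size is at most $K\log|\mathcal F|$.

**Proposition 2 (Sizes of Known Actors).** *If the oracle returns $Q^\pi\in\mathcal F$, policy iteration achieves suboptimality $\varepsilon V_{\max}$ with size at most $\log|\mathcal F|$. With an average oracle, PSPI achieves $\varepsilon V_{\max}+H\epsilon_b$ with size at most $\lceil H^2\log A/(2\varepsilon^2)\rceil\log|\mathcal F|$.*

Both statements are proved in Appendix B.

## 4 Hardness for Small Standalone Actors

### 4.1 Unlimited Data and Computation

Our first lower bound does not involve an oracle.

**Theorem 3 (Failure of Small Actor Classes).** *Let $A\ge2$, $\gamma\in[1/2,1)$, $\varepsilon\in(0,c]$, and let $M\ge(H\log A/\varepsilon)^2$ be an integer. There are a state space and a critic class with $M\le|\mathcal F|\le M^6$ for which the following holds. For every $\Pi$ with*

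$$\mathrm{size}(\Pi)\le c\,\frac H\varepsilon\log A\cdot\log|\mathcal F|,$$

*there are a finite family of MDPs and a behavior policy $\pi_b$ such that:*

1. *$\mathcal F$ is $(V_{\max}/M)$-complete in every member.*
2. *$\pi_b$ is optimal in every member, and its trajectories, including rewards, have the same law in all members.*
3. *For every distribution of $\hat\pi$ over $\mathrm{conv}(\Pi)$, some member has $\mathbb E[J(\pi_b)-J(\hat\pi)]>\varepsilon V_{\max}$.*

By item 2, a learner's output has the same law in all members. Item 3 therefore applies to every learner with outputs in $\Pi$, at every sample size, although the coverage coefficient is $1$. It also applies to arbitrarily large ensembles that average members of $\Pi$ with state-independent weights. The class $\Pi$ may contain all greedy policies of $\mathcal F$, and then contains an optimal policy of every member. The completeness error comes only from rounding three scalars to keep $\mathcal F$ finite.

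**Idea of the construction.** Each critic names one of $M$ possible hazards, and each hazard affects a random $\Theta(\varepsilon/H)$ fraction of actions. The behavior policy avoids a set $T$ of $\Theta((H/\varepsilon)\log A)$ hazards. Only one of them is real, but the data cannot reveal which, so the learner must guard against all of $T$. An entropy argument shows that any one policy guards against only $O(|T|)$ hazards. Serving every possible $T$ then takes $M^{\Omega(|T|)}$ policies. The proof is in Appendix C.2.

### 4.2 Comparators Inside the Actor Class

In Theorem 3, the covered policy $\pi_b$ lies outside $\Pi$. If $\pi_{\rm cp}\in\Pi$, one can instead query every policy and keep the largest pessimistic value, as in the information-theoretic algorithm of Xie et al. (2021). The next result shows that a small actor cannot avoid a search of exponential length.

**Theorem 4 (Failure with an In-Class Comparator).** *Let $r\in\{1,2\}$, $A\ge2$, $\gamma\in[1/2,1)$, $\varepsilon\in(0,c]$, and let $M\ge(AH/\varepsilon)^8$ be an integer. There are a state space, a critic class with $M\le|\mathcal F|\le M^6$, and a set $\Pi_0$ of at most $2M$ deterministic policies for which the following holds. Take any $\Pi$, possibly containing $\Pi_0$, with*

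$$\mathrm{size}(\Pi)\le c\Big(\frac H\varepsilon\Big)^r\log A\cdot\log|\mathcal F|.$$

*For every actor over $\Pi$ with $K\le M^{1/4}$ calls, there is an instance such that:*

1. *$\pi_{\rm cp}\in\Pi_0$ is optimal, and $\mathcal F$ is $(V_{\max}/M)$-complete.*
2. *$d^D=d^{\pi_b}$ for some policy $\pi_b$, and $\mu\le2A\,d^D$. The actor is given $d^D$, $d_0$ and $R$ exactly.*
3. *The oracle has error $\epsilon_b=3V_{\max}M^{-1/4}$. It is absolute if $r=1$ and average if $r=2$.*
4. *$\mathbb E[J(\pi_{\rm cp})-J(\hat\pi)]>\varepsilon V_{\max}$.*

The critic error is negligible, since $H\epsilon_b\le\varepsilon^2V_{\max}$. The constructed oracles also satisfy stronger conditions. For $r=1$, the error bound holds pointwise on the support of $d^D$. For $r=2$, it holds for $|\mathbb E_\mu[\mathcal T^\pi f-f]|$.

**The role of contextual coupling.** Each state carries $M$ random action labels, and the comparator plays the $z$-th label. It steers itself toward states where this label agrees with a complicated policy $\sigma$. Under its own state distribution, the simple comparator thus behaves like $\sigma$, whatever $z$ is. A valid critic can keep reporting how the query falls short of $\sigma$ without revealing $z$. The proof is in Appendix C.3.

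**Implications.** The bounds translate into parameter counts under the Lipschitz condition in Assumption 3 of Li et al. (2026).

**Corollary 5 (Parametric Actors).** *Suppose $\log\pi_\theta(a|s)$ is $G$-Lipschitz in $\theta\in\mathbb R^{\mathsf d}$, and $\theta$ stays in a fixed ball of radius $B$. If*

$$\mathsf d\,\log(1+2GBH/\varepsilon)\le c\,(H/\varepsilon)^r\log A\cdot\log|\mathcal F|,$$

*then the conclusion of Theorem 4 holds. For $r=1$, so does that of Theorem 3.*

For $K$ steps of length at most $\eta B_L$ from a fixed initialization, take $B=K\eta B_L$. Some bias, as in the guarantees for the LSPU and DRPU updates of Li et al. (2026), is therefore unavoidable for a critic-sized actor, however its architecture and update are chosen.

Large action spaces make matters worse. Theorem 3 allows $\log A$ of order $\varepsilon\sqrt M/H$. The required size is then $|\mathcal F|^{\Omega(1)}$, which is exponential in the size of a critic.

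## 5 Constructing an Actor of Optimal Size

For average oracles, Theorem 4 matches Proposition 2. For absolute oracles, a factor $H/\varepsilon$ remains, which we now remove.

An absolute oracle may change its answers arbitrarily on actions that the comparator never takes. On the comparator's actions, the Bellman equation nearly holds, so a change in $f_k(s,a)$ must be inherited from a change in next-state values. This suggests penalizing actions whose critic values fluctuate. We call the resulting method the ***variation-penalized policy update*** (VPPU). Write $\bar f=f/V_{\max}$.

> **Algorithm 1: Variation-Penalized Policy Update (VPPU)**
>
> **Input:** number of iterations $K$, initial policy $q_1$. Set $f_0\equiv0$.
>
> **For** $k=1,\dots,K$:
>
> 1. **Actor:** $\pi_k(a|s)=q_k(a|s)\Big[1+\tfrac14\big(\bar f_{k-1}(s,a)-\bar f_{k-1}(s,q_k)\big)\Big]$.
> 2. **Critic:** obtain $f_k$ by querying the oracle at $\pi_k$.
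> 3. **Update:** $q_{k+1}(a|s)\propto q_k(a|s)\exp\big(g_k(s,a)/40\big)$, where $g_k=\bar f_k-\tfrac18(\bar f_k-\bar f_{k-1})^2$.
>
> **Output:** $\hat\pi=\mathrm{Unif}[\pi_{1:K}]$.

The update is state-wise and uses no actor data. Its step sizes do not depend on $K$ or on the coverage coefficient. The analysis rests on the following inequality.

**Lemma 6 (State-Wise Regret Lemma).** *Let $f_1,\dots,f_K$ be any functions with values in $[0,V_{\max}]$. Put $D_k=\bar f_k-\bar f_{k-1}$, $V_k(s)=\bar f_k(s,\pi_k)$, $V_0=0$, and $U_k=V_k-V_{k-1}$. At every state $s$,*

$$\sum_{k=1}^K\big[\bar f_k(s,\pi_{\rm cp})-V_k(s)\big]\le40\,D_{\rm KL}\big(\pi_{\rm cp}(\cdot|s)\,\|\,q_1(\cdot|s)\big)+\frac18\sum_{k=1}^K\Big[\mathbb E_{a\sim\pi_{\rm cp}(\cdot|s)}D_k(s,a)^2-U_k(s)^2\Big].$$

The two variation terms have the *same* coefficient. On the comparator's actions, $D_k(s,a)$ is approximately $\gamma\,\mathbb E[U_k(s')\mid s,a]$. By Jensen's inequality, the positive term at one state is then paid for by the negative term at the next. This cancellation loses no factor of $H$.

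**Theorem 7 (Main Theorem for VPPU).** *With an absolute oracle of error $\epsilon_b$, Algorithm 1 satisfies*

$$\frac{\mathrm{Reg}_K}K\le V_{\max}\,\frac{40\,D_{\rm KL}(\pi_{\rm cp}\|q_1)+1/8}K+\frac{\epsilon_b}2.$$

*For uniform $q_1$ and $K=\lceil41H\log A/\varepsilon\rceil$, its expected suboptimality is at most $\varepsilon V_{\max}+\frac32H\epsilon_b$, and its size is at most $K\log|\mathcal F|$.*

Both results are proved in Appendix D. The size matches Theorem 3 and the case $r=1$ of Theorem 4.

**Comparison between the two oracles.** Theorem 4 also bounds iteration counts. A critic-induced actor with $K\le c(H/\varepsilon)^r\log A$ calls meets both of its hypotheses, and so fails on some instance. Among such actors, VPPU therefore uses the optimal number of calls for absolute oracles, and PSPI does so for average oracles. The two oracles contribute the same term to Eq. (2), yet the actors they require differ by a factor $H/\varepsilon$.

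## 6 Conclusion

We determined the worst-case actor size for pessimistic offline policy optimization, up to absolute constants, for sufficiently large critic classes. The actor must exceed the critic by a factor $(H/\varepsilon)\log A$ under absolute Bellman-error control, and by $(H/\varepsilon)^2\log A$ under average control.

These are worst-case statements over $\mathcal F$. For a convex class, the sum in Eq. (1) is a multiple of a single critic, so much smaller actors are possible. Theorem 4 also concerns the oracle interface, and a particular critic implementation may reveal more than its guarantee promises. Characterizing the smallest actor for a given critic class, such as a fixed neural architecture, remains open.

## A Related Work

Pessimistic actor-critic methods treat the critics as an adversarial sequence, which gives $O(1/\sqrt K)$ optimization error under mirror descent (Xie et al., 2021; Zanette et al., 2021; Cheng et al., 2022). Our oracle model and the notion of contextual coupling come from Li et al. (2026). Their hardness results fix a one-parameter actor and restrict the update rule. Ours cover every actor class below a given size and every update rule.

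The cost of storing past critics is well recognized. Moulin et al. (2025) use an actor of the form (1) for imitation, with sample complexity $\varepsilon^{-2}$ for linear critics and $\varepsilon^{-4}$ for general ones. Lin et al. (2026) compress the actor in linear MDPs, assuming sufficiently expressive policy features. Mastikhina et al. (2025) study small actors empirically in online RL.

The closest negative results are due to Viano et al. (2026) and Liu et al. (2026). The former show that a class of value-based imitation learners can fail with infinite data when only the expert's value function is realizable. The latter show that a small confidence set for $Q^\star$ need not identify a safe policy. Their construction, like our Theorem 3, uses unobserved actions of uncertain value. In our setting, all policies' values are approximately realizable and learning is possible, and we quantify the actor size it takes. We know of no earlier lower bound of this kind.

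There are analogous lower bounds for the number of boosting rounds (Freund, 1995) and for the advice needed in the dense model theorem (Watson, 2013). Watson's bound is also a multiple of $\log|\mathcal F|$, with a polynomial gap to the corresponding upper bound. Our Lemma 8 follows the entropic proof of Chang's inequality (Impagliazzo et al., 2014), and Lemma 10 is the standard orthogonality argument for statistical queries (Blum et al., 1994).

VPPU combines optimistic prediction (Rakhlin and Sridharan, 2013), a squared correction (Steinhardt and Liang, 2014; Chen et al., 2021), and an extrapolation step larger than the update step (Hsieh et al., 2020). What we add is the equal-coefficient bound of Lemma 6 and its cancellation through the Bellman equation. For exact critics, an $O(1/K)$ rate is known (Agarwal et al., 2021). That proof uses monotone policy improvement, which pessimistic critics do not guarantee.

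## B Omitted Details for Section 3

Write $(PU)(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}U(s')$. For every $U:\mathcal S\to\mathbb R$, the occupancy $\mu$ satisfies the flow identity

$$\gamma\,\mathbb E_\mu[PU]=\mathbb E_\mu[U]-(1-\gamma)\mathbb E_{d_0}[U]. \tag{3}$$

*Proof of Lemma 1.* Apply Eq. (3) to $U=f(\cdot,\pi)$ and use $\mathbb E_\mu R=(1-\gamma)J(\pi_{\rm cp})$. This gives

$$\mathbb E_\mu[\mathcal T^\pi f]=(1-\gamma)\big(J(\pi_{\rm cp})-J_f(\pi)\big)+\mathbb E_\mu[f(s,\pi)].$$

Subtract $\mathbb E_\mu f$ and rearrange. ∎

*Proof of Proposition 2.* Fix a tie-breaking rule and start policy iteration at a greedy policy of $\mathcal F$. All iterates lie among the at most $|\mathcal F|$ greedy policies. The $k$-th iterate has suboptimality at most $\gamma^{k-1}V_{\max}$ (Puterman, 1994).

With uniform initialization and $\eta=\sqrt{8\log A/(KV_{\max}^2)}$, PSPI has $\mathrm{Reg}_K/K\le V_{\max}\sqrt{\log A/(2K)}$ (Li et al., 2026, Appendix B.2). Take $K=\lceil H^2\log A/(2\varepsilon^2)\rceil$ in Eq. (2). ∎

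## C Omitted Details for Section 4

Throughout this appendix, let $\alpha=\varepsilon/H$, $\zeta=H/M$, and $\mathcal U=\{0,\zeta,2\zeta,\dots,H\}$.

### C.1 Contexts and Incompressibility

A *context* is a pair $x=(\xi,y)$, where $\xi\in\{0,1\}^{M\times A}$ is a matrix of bits and $y\in[A]^M$ is a vector of labels. Let $\mathcal X$ be the set of contexts. Under the law $\rho_p$, all coordinates are independent, the bits are $\mathrm{Bernoulli}(p)$, and the labels are uniform. The labels are needed only for Theorem 4. For a law $\nu$ on $\mathcal X$, define the $j$-th *hazard* of a policy by

$$h_j(\pi;\nu)=\mathbb E_{x\sim\nu,\ a\sim\pi(\cdot|x)}[\xi_{j,a}].$$

**Lemma 8 (One Policy Avoids Few Hazards).** *For every $\pi$ and $\delta>0$, at most $n=2p\log A/\delta^2$ indices $j$ satisfy $h_j(\pi;\rho_p)\le p-\delta$.*

*Proof.* Let $\lambda$ be the law of the selected column $(\xi_{j,a})_{j\le M}$, and let $\lambda_0=\mathrm{Bernoulli}(p)^{\otimes M}$. The selected column can equal a given vector only if one of the $A$ columns does. Hence $\lambda\le A\lambda_0$ pointwise, and $D_{\rm KL}(\lambda\|\lambda_0)\le\log A$.

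Since $\lambda_0$ is a product law, subadditivity of entropy gives

$$\sum_j\mathrm{kl}\big(h_j(\pi;\rho_p),p\big)\le\log A,$$

where $\mathrm{kl}$ is the binary relative entropy. Finally, $\mathrm{kl}(h,p)\ge(p-h)^2/(2p)$ for $h\le p$. ∎

**Lemma 9 (Incompressibility).** *Let $n$ be as in Lemma 8. Suppose $4n\le\sqrt M$, $1\le t\le M$, and $\mathrm{size}(\Pi)<\frac t4\log M$. Then there is a set $T\subset[M]$ of cardinality $t$ such that every $\pi\in\Pi$ has $h_j(\pi;\rho_p)>p-\delta-\alpha$ for more than half of the indices $j\in T$.*

*Proof.* Take a cover as in Definition 2 with fewer than $M^{t/4}$ members. For a member $\pi'$, let $B=\{j:h_j(\pi';\rho_p)\le p-\delta\}$, so that $|B|\le n$. If $T$ consists of $t$ uniform draws without replacement, then

$$\Pr\big(|T\cap B|\ge t/2\big)\le\binom t{\lceil t/2\rceil}\Big(\frac nM\Big)^{\lceil t/2\rceil}\le\Big(\frac{4n}M\Big)^{t/2}\le M^{-t/4}.$$

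By a union bound, some $T$ avoids this event for every member of the cover. Each hazard of $\pi\in\Pi$ differs from that of its representative by at most $\alpha$. ∎

### C.2 Proof of Theorem 3

**States and critics.** The state space is $\{o,\bot\}\cup\mathcal X$. The initial state $o$ is called the *hub*, and $\bot$ is absorbing. The reward is $0$ at $\bot$ and $1$ elsewhere. For $j\in[M]$ and $u,u_1,u_2\in[0,H]$, define $f=f_{j,u,u_1,u_2}$ by

$$f(\bot,\cdot)=0,\qquad f(o,1)=u_1,\qquad f(o,a)=u_2\ \ (a\ne1),\qquad f(x,a)=1+\gamma u(1-\xi_{j,a}).$$

Let $\mathcal F$ consist of these functions with $u,u_1,u_2\in\mathcal U$. Then $M\le|\mathcal F|\le M(M+1)^3\le M^6$.

**Choice of $T$.** Fix an absolute constant $c_1\in(0,1/2]$ such that

$$c_1\,A\log A\cdot e^{-(A-2)/\sqrt A}\le1/4\qquad\text{for all }A\ge2.$$

Set $p=400\alpha$, $\delta=p/4$, and $t=\lfloor c_1\log A/(2p)\rfloor$. For small $c$, we have $p\le1/2$, $1\le t\le M$, and $t=\Omega((H/\varepsilon)\log A)$. Also $4n=128\log A/p\le\sqrt M$. Since $\log|\mathcal F|\le6\log M$, Lemma 9 applies to $\Pi$ when $c$ is small. It provides $T$ such that every $\pi\in\Pi$ has $h_j(\pi;\rho_p)>p/2$ for more than half of $j\in T$.

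Call an action *safe* at $x$ if $\xi_{j,a}=0$ for all $j\in T$. Under $\rho_p$, the actions are independently unsafe, each with probability

$$\kappa=1-(1-p)^t\le1-A^{-c_1}\le\min\big\{c_1\log A,\ e^{-1/\sqrt A}\big\}.$$

Hence $A\kappa^{A-1}\le1/4$. Let $E$ be the event that a safe action exists, and let $\nu=\rho_p(\cdot\mid E)$. Let $\sigma(\xi)$ be the first safe action, with $\sigma(\xi)=1$ outside $E$.

For $j\in T$, a union bound over the selected action $a$ gives

$$\Pr(\xi_{j,a}=1,\ E^c)\le Ap\kappa^{A-1}\le p/4.$$

Thus $h_j(\pi;\nu)\ge h_j(\pi;\rho_p)-p/4$, and

$$\text{every }\pi\in\Pi\text{ has }h_j(\pi;\nu)>p/4\text{ for more than half of }j\in T. \tag{4}$$

**The MDP family.** There is one MDP for each $j^\star\in T$. Every action at $o$ leads to a fresh context $x\sim\nu$. Action $a$ at $x$ leads to $\bot$ if $\xi_{j^\star,a}=1$, and to $o$ otherwise.

The behavior policy is uniform at $o$ and plays $\sigma$ on contexts. It never reaches $\bot$, so it is optimal and its trajectory law does not depend on $j^\star$. This proves item 2.

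The operator $\mathcal T^\pi$ maps any $[0,H]$-valued function vanishing at $\bot$ to some $f_{j^\star,u,u_1,u_2}$ with parameters in $[0,H]$. In particular, $Q^\pi=\mathcal T^\pi Q^\pi$ has this form. Rounding the parameters down to $\mathcal U$ lowers the function by at most $\zeta$. This proves item 1.

**Suboptimality.** If a policy has hazard $h$ in each visit to $\mathcal X$, its return satisfies $J=1+\gamma+\gamma^2(1-h)J$. Therefore $J=\Phi(h)$, where

$$\Phi(h)=\frac{1+\gamma}{1-\gamma^2+\gamma^2h},\qquad H-\Phi(h)=\frac{H\gamma^2h}{1-\gamma^2+\gamma^2h}.$$

The loss $H-\Phi(h)$ is increasing and concave. For $h\le1/H$, it is at least $H^2h/12$, because $\gamma^2\ge1/4$ and $1-\gamma^2\le2/H$. Since $p/8=50\varepsilon/H\le1/H$,

$$H-\Phi(p/8)\ge H^2p/96>4\varepsilon H. \tag{5}$$

By Eqs. (4) and (5), every $\pi\in\Pi$ has loss greater than $2\varepsilon H$ on average over $j^\star\in T$. Hazards are linear in $\pi$ and the loss is concave, so the same holds on $\mathrm{conv}(\Pi)$. Averaging over $\hat\pi$ and choosing the worst $j^\star$ proves item 3. ∎

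### C.3 Proof of Theorem 4

Put $\tau=M^{-1/4}\le(\alpha/A)^2$. Both constructions use a set $T$ of cardinality $t$, a map $\sigma(\xi)\in[A]$, and a context law $\nu$. Under $\nu$, the labels are independent, uniform, and independent of $\xi$.

**Hiding the comparator.** For a secret $z\in[M]$, define

$$\nu_z^+=\nu\big(\cdot\mid y_z=\sigma(\xi)\big),\qquad\nu_z^-=\nu\big(\cdot\mid y_z\ne\sigma(\xi)\big).$$

At the hub, action $1$ now leads to $\nu_z^+$, and every other action leads to $\nu_z^-$. Neither conditioning changes the law of $\xi$. A uniform hub action leads to $\nu$, regardless of $z$.

The behavior policy is uniform at the hub and plays $\sigma$ on contexts. The comparator plays $1$ at the hub and $y_z$ on contexts, a rule that does not depend on $T$. It agrees with $\sigma$ on the support of $\nu_z^+$, and $\nu_z^+\le A\nu$.

We say that $\pi$ *exposes* $z$ if $|h_j(\pi;\nu_z^\pm)-h_j(\pi;\nu)|>\tau$ for some $j\in T$ and some sign.

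**Lemma 10 (Few Secrets Are Exposed).** *A policy exposes at most $tA\sqrt M$ values of $z$.*

*Proof.* Let $\psi_z=A\,\mathbf 1\{y_z=\sigma(\xi)\}-1$. Given $\xi$, these functions are independent and centered. They are therefore orthogonal in $L^2(\nu)$, each with squared norm $A-1$. The densities of $\nu_z^+$ and $\nu_z^-$ relative to $\nu$ are $1+\psi_z$ and $1-\psi_z/(A-1)$.

For $\varphi:\mathcal X\to[0,1]$, Bessel's inequality gives $\sum_z(\mathbb E_\nu[\psi_z\varphi])^2\le A$. So at most $A/\tau^2$ terms exceed $\tau^2$. Apply this to $\varphi(x)=\sum_a\pi(a|x)\xi_{j,a}$ for each $j\in T$. ∎

Each instance will have secrets $(z,\iota)$. For every $\pi\in\Pi$, we construct a *default answer* that does not depend on the secrets and is valid whenever $\pi$ does not expose $z$. The oracle returns the default answer in that case. Otherwise it returns some $f\in\mathcal F$ with $Q^\pi-\zeta\le f\le Q^\pi$, which is always valid.

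**Construction for $r=1$.** Use $\mathcal F,p,T,\nu,\sigma$ and the MDPs of Appendix C.2, with the modified hub and $\iota=j^\star\in T$. Let $\Pi_0$ consist of the $M$ possible comparators. The completeness argument is unchanged. The comparator never reaches $\bot$, so it is optimal. The distribution $d^D$ does not depend on the secrets, and $\mu\le A\,d^D$.

Given $\pi$, choose $j\in T$ maximizing $h_j(\pi;\nu)$, and call the maximum $\hat h$. Let $\bar u=\Phi(\hat h+\tau)$, and round it down to $u\in\mathcal U$. The default answer is $f=f_{j,u,u,u}$.

Suppose $\pi$ does not expose $z$. Its true hazard $h$ is a convex combination of $h_{j^\star}(\pi;\nu_z^+)$ and $h_{j^\star}(\pi;\nu_z^-)$. Hence $h\le\hat h+\tau$, and

$$J_f(\pi)=u\le\Phi(h)=J(\pi).$$

At a safe action, both $f$ and $\mathcal T^\pi f$ equal $1+\gamma u$. At a hub action $a$, let $h'$ be the $j$-th hazard under the resulting context law, so that $|h'-\hat h|\le\tau$. Then

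$$\begin{aligned}(\mathcal T^\pi f-f)(o,a)&=1+\gamma-u(1-\gamma^2+\gamma^2h')\\&=\bar u\gamma^2(\hat h+\tau-h')+(\bar u-u)(1-\gamma^2+\gamma^2h')\ \in\ [0,\,2\tau H+\zeta].\end{aligned}$$

The absolute Bellman error is thus at most $3\tau H$ on the support of $d^D$, and the answer is valid.

Finally, if $\pi\in\Pi$ does not expose $z$, Eq. (4) shows that its true hazard exceeds $p/4-\tau\ge p/8$ for more than half of $j^\star\in T$. By Eq. (5), its suboptimality averaged over $\iota$ exceeds $2\varepsilon H$.

**Construction for $r=2$.** Let $\nu=\rho_{1/2}$, $\Delta=10\varepsilon$, and $\delta=60\alpha$. Let $\ell$ be the largest odd integer not exceeding $(28\delta)^{-2}$. Put $m=\lfloor\log_2A\rfloor$ and $t=m\ell$. Then $t=\Theta((H/\varepsilon)^2\log A)$, $t\le M$, and $4n=4\log A/\delta^2\le\sqrt M$. For small $c$, Lemma 9 provides $T$ such that

$$\text{every }\pi\in\Pi\text{ has }h_j(\pi;\nu)>1/2-2\delta\text{ for some }j\in T. \tag{6}$$

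*The policy $\sigma$.* Split $T$ into $m$ blocks of length $\ell$. Call an action *good* if its column has a majority of zeros in every block. This event has probability $2^{-m}\ge1/A$. Let $\sigma$ choose the first good action among $1,\dots,A-1$, and action $A$ if there is none. The first case has probability at least $1-(1-1/A)^{A-1}\ge1/2$.

Let $Z$ be a sum of $\ell$ independent uniform signs. Hölder's inequality gives

$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{\ell/3}.$$

In the first case, each selected bit indexed by $T$ has conditional mean $1/2-\mathbb E|Z|/(2\ell)$. In the second case, its conditional mean is $1/2$. Therefore

$$h_j(\sigma;\nu)\le\frac12-\frac1{7\sqrt\ell}\le\frac12-4\delta\qquad\text{for all }j\in T. \tag{7}$$

*The MDP.* Add a new initial state $s_0$, and let $\iota\in\{1,2\}$. Action $\iota$ at $s_0$ leads to the hub. Every other action leads to $\bot$ with probability $\Delta$, and to the hub otherwise. Every action at a context returns to the hub. As before, $\bot$ is absorbing, and the reward is $0$ at $\bot$ and $1$ elsewhere. Thus

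$$J(\pi)=H-\gamma\Delta H\big(1-\pi(\iota|s_0)\big). \tag{8}$$

The comparator plays $\iota$ at $s_0$ and is optimal. Let $\Pi_0$ consist of the $2M$ possible comparators. The behavior policy is uniform at $s_0$ and reaches the hub with probability at least $1/2$. Hence $d^D$ does not depend on the secrets, and $\mu\le2A\,d^D$.

*The critics.* For $j\in[M]$ and $u\in\mathcal U$, include in $\mathcal F$ the function $f=f^{j,u}$ given by

$$f(s_0,\cdot)=(1-\Delta)H,\qquad f(o,\cdot)=H,\qquad f(x,a)=u(1-\xi_{j,a}),\qquad f(\bot,\cdot)=0.$$

For each $i\in\{1,2\}$, also include all $\mathcal U$-valued functions that vanish at $\bot$ and are constant on each of the five sets

$$\{(s_0,i)\},\quad\{(s_0,a):a\ne i\},\quad\{(o,1)\},\quad\{(o,a):a\ne1\},\quad\mathcal X\times\mathcal A.$$

Every $Q^\pi$, and every $\mathcal T^\pi f$ with $f\in\mathcal F$, vanishes at $\bot$ and is constant on these sets for $i=\iota$. Rounding down shows that $\mathcal F$ is $\zeta$-complete. Also $M\le|\mathcal F|\le M(M+1)+2(M+1)^5\le M^6$.

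*The default answer.* Given $\pi\in\Pi$, choose $j$ as in Eq. (6), and let $\Gamma=h_j(\pi;\nu)-h_j(\sigma;\nu)$. By Eq. (7), $\Gamma\ge2\delta$. The comparator visits $\mathcal X$ at times $2,4,\dots$, so

$$\omega:=\mu(\mathcal X\times\mathcal A)=\gamma^2/(1+\gamma)\ge1/6.$$

Let $\bar u=\Delta/(\omega\Gamma)\le H/2$, and round it down to $u\in\mathcal U$. The default answer is $f=f^{j,u}$.

By Eq. (8), $J_f(\pi)=(1-\Delta)H\le J(\pi)$. The function $f$ depends on the action only at contexts, so Lemma 1 gives

$$\mathbb E_\mu[\mathcal T^\pi f-f]=\Delta-\omega u\big(h_j(\pi;\nu_z^+)-h_j(\sigma;\nu)\big).$$

If $\pi$ does not expose $z$, the last factor is within $\tau$ of $\Gamma$. Since $\Delta=\omega\bar u\Gamma$, the right side has absolute value at most $\zeta+\tau H\le3\tau H$. The answer is therefore valid.

Finally, by Eq. (8), every fixed policy has suboptimality at least $\gamma\Delta H/2>2\varepsilon H$ on average over $\iota$.

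**Completing the proof.** In both constructions, $4tA\le(AH/\varepsilon)^2\le M^{1/4}$. Draw $z$ and $\iota$ independently and uniformly. Consider the run in which the actor always receives default answers. Since $d^D$, $d_0$ and $R$ do not depend on the secrets, this run is independent of $(z,\iota)$.

Let $\mathcal E$ be the event that $z$ is exposed neither by the $K$ queries of this run nor by its output. By Lemma 10,

$$\Pr(\mathcal E^c)\le(K+1)\,tA/\sqrt M\le2tA\,M^{-1/4}\le1/2.$$

On $\mathcal E$, the real run with the same internal randomness coincides with the default run. The event $\mathcal E$ and the default output are determined by $z$ and that randomness, so conditioning on them leaves $\iota$ uniform.

In both constructions, the expected suboptimality given $\mathcal E$ thus exceeds $2\varepsilon H$. Suboptimality is always nonnegative because the comparator is optimal. Its overall expectation therefore exceeds $\varepsilon H$, and the same holds for some fixed $(z,\iota)$. ∎

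### C.4 Proof of Corollary 5

The Lipschitz condition gives $\pi_{\theta'}(a|s)\ge e^{-G\|\theta-\theta'\|}\pi_\theta(a|s)$. The total variation distance is therefore at most $G\|\theta-\theta'\|$ at every state. A ball of radius $B$ has a cover of radius $\alpha/G$ with at most $(1+2GB/\alpha)^{\mathsf d}$ points. Hence $\mathrm{size}(\Pi)\le\mathsf d\log(1+2GBH/\varepsilon)$. ∎

## D Omitted Details for Section 5

### D.1 Proof of Lemma 6

Fix a state and suppress it. Write $f_k$ for $\bar f_k\in[0,1]^A$, and let $\eta=1/40$. Let $\mathbb E_k$, $\mathrm{Var}_k$ and $\mathrm{Cov}_k$ refer to $a\sim q_k$, and let $\mathbb E_{\rm cp}$ refer to $a\sim\pi_{\rm cp}$. The bracket defining $\pi_k$ is positive and has mean one under $q_k$, so $\pi_k$ is a distribution. Define

$$w_k=\mathrm{Var}_k(f_k)+\mathrm{Var}_k(f_{k-1}),\qquad b_k=\mathrm{Cov}_k(f_k,f_{k-1}),\qquad m_k=\mathbb E_kD_k.$$

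Then $|b_k|\le w_k/2$ and $\mathrm{Var}_k(D_k)=w_k-2b_k\le2w_k$.

**1) Exponential weights.** The map $x\mapsto x^2$ is $2$-Lipschitz on $[-1,1]$, so

$$\sqrt{\mathrm{Var}_k(g_k)}\le\sqrt{\mathrm{Var}_k(f_k)}+\tfrac14\sqrt{\mathrm{Var}_k(D_k)}\le\sqrt{2w_k}.$$

Let $\tilde g_k=g_k-\mathbb E_kg_k$, so that $|\tilde g_k|\le9/8$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\log\mathbb E_ke^{\eta\tilde g_k}\le2\eta^2w_k$. With $L_k=D_{\rm KL}(\pi_{\rm cp}\|q_k)$, which we may assume finite, the update gives

$$\mathbb E_{\rm cp}g_k-\mathbb E_kg_k=\frac{L_k-L_{k+1}+\log\mathbb E_ke^{\eta\tilde g_k}}\eta\le40(L_k-L_{k+1})+\frac{w_k}{20}. \tag{9}$$

**2) The gain from tilting.** The definition of $\pi_k$ gives $V_k=\mathbb E_kf_k+b_k/4$. Therefore

$$\mathbb E_kg_k=\mathbb E_kf_k-\tfrac18\big(w_k-2b_k+m_k^2\big)=V_k-\tfrac18\big(w_k+m_k^2\big).$$

Substituting this into Eq. (9) and summing yields

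$$\sum_k(\mathbb E_{\rm cp}f_k-V_k)\le40L_1+\frac18\sum_k\big(\mathbb E_{\rm cp}D_k^2-m_k^2\big)-\frac3{40}\sum_kw_k. \tag{10}$$

**3) Replacing $m_k$ by $U_k$.** Jensen's inequality gives $\mathbb E_ke^{\eta\tilde g_k}\ge1$. The map $x\mapsto e^{\eta x}$ is $\eta e^{9\eta/8}$-Lipschitz on $[-9/8,9/8]$. By Cauchy–Schwarz,

$$|\mathbb E_{k+1}f_k-\mathbb E_kf_k|=\frac{|\mathrm{Cov}_k(f_k,e^{\eta\tilde g_k})|}{\mathbb E_ke^{\eta\tilde g_k}}\le\sqrt2\,\eta e^{9\eta/8}w_k\le\frac{w_k}{20}.$$

We have $U_1=m_1$, and for $k\ge2$,

$$U_k-m_k=(\mathbb E_kf_{k-1}-\mathbb E_{k-1}f_{k-1})+\tfrac14(b_k-b_{k-1}).$$

Hence

$$\sum_k|U_k-m_k|\le\Big(\frac1{20}+\frac14\Big)\sum_kw_k=\frac3{10}\sum_kw_k.$$

Both $U_k$ and $m_k$ lie in $[-1,1]$, so

$$\frac18\sum_k(U_k^2-m_k^2)\le\frac14\sum_k|U_k-m_k|\le\frac3{40}\sum_kw_k.$$

Combining this with Eq. (10) proves the lemma. ∎

### D.2 Proof of Theorem 7

Let $e_k=(f_k-\mathcal T^{\pi_k}f_k)/V_{\max}$, so that $\mathbb E_\mu|e_k|\le\epsilon_b/V_{\max}$. For $k\ge2$, subtracting consecutive Bellman equations cancels the reward:

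$$D_k=\gamma PU_k+e_k-e_{k-1}.$$

Both $D_k$ and $\gamma PU_k$ take values in $[-1,1]$. Jensen's inequality therefore gives

$$D_k^2\le(\gamma PU_k)^2+2|e_k-e_{k-1}|\le\gamma P(U_k^2)+2|e_k|+2|e_{k-1}|.$$

By Eq. (3), $\gamma\,\mathbb E_\mu[P(U_k^2)]\le\mathbb E_\mu[U_k^2]$. Thus

$$\mathbb E_\mu[D_k^2-U_k^2]\le4\epsilon_b/V_{\max}\qquad(k\ge2).$$

For $k=1$, the left side is at most $1$. Averaging Lemma 6 over $s\sim\mu$ now gives

$$\mathrm{Reg}_K\le V_{\max}\Big(40\,D_{\rm KL}(\pi_{\rm cp}\|q_1)+\frac18\Big)+\frac{K\epsilon_b}2.$$

For uniform $q_1$, the parenthesis is at most $41\log A$. The suboptimality bound follows from Eq. (2), and the size bound holds because VPPU is critic-induced. ∎
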